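# Sharp storage lower bounds for quantized hybrid hierarchical matrices on uniform grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid hierarchical matrices of Khan and Carson save storage by switching from standard to weak admissibility at some level of the tree and by giving each low-rank block its own precision. We determine how much more can be saved within this format. We take their five test kernels on uniform grids of $N\to\infty$ points, with a relative Frobenius accuracy $\epsilon$ that decays like a fixed power of $N$. The switching level, ranks and factors are arbitrary, provided that each factor column is stored as scaled integers or in a floating-point format with a bounded exponent field. We prove that rounding each singular vector according to its singular value is optimal, including the leading constant, up to an allowance of $O(\log\log(1/\epsilon))$ bits per stored number. The proof is Diophantine and applies to the individual matrix. For the four singular kernels, no switching level beats standard admissibility at leading order. With the same allowance, the best possible improvement over the Khan–Carson scheme at its default switching level tends to an explicit factor between 2 and 3 for the 2D Laplace kernel, and to 108 for the Gaussian. For $1/r$ and $1/r^2$ in 3D we obtain explicit factors between 3 and 6 and between 4 and 10, as logarithmic averages over the tree depth.

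## 1. Introduction

Dense kernel matrices from integral equations and statistics are commonly stored as hierarchical matrices [8]. These partition the matrix into blocks, using standard or weak [9] admissibility, and keep low-rank factors of the blocks. Khan and Carson [12] recently combined the two conditions in their $\mathcal H_h$-matrices, and gave a rule that selects one precision for each block. They measured storage gains of up to $11\times$, and left the best switching level in mixed precision for future work. We ask how far their scheme is from the cheapest representation that the format admits.

Several schemes give upper bounds. Amestoy et al. [1] store singular vectors with small singular values in low precision. Kriemann [13] gives each singular vector its own word length. Carson, Chen and Khan [4] quantize each one to scaled integers and select the bitwidths under an a priori error bound. All three start from the SVD. They leave open whether another factorization could do better, for example one of larger rank whose integer entries are tuned so that their errors cancel.

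The lower bounds known to us do not decide this. Zhang and Saab [19] use covering numbers to show that some matrix in a ball is hard to approximate. Rate–distortion theory [5] gives the reverse water-filling bound for Gaussian data, which Lifar et al. [14] apply to matrix quantization. Sao et al. [16] treat dithered quantization, where the errors are independent noise. Herremans and Huybrechs [10] bound from below the error of rounding a given function. A kernel matrix on a grid is a single deterministic matrix with a very short description, so an argument based on its information content cannot work.

We use its smoothness instead, and obtain three results.

1. For every matrix whose columns are polynomials sampled on a sufficiently fine grid, every integer factor needs the reverse water-filling number of bits, apart from a few leading singular values and a logarithmic allowance per column (Theorem 3.3). The rank and conditioning of the factors are unrestricted.
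2. For the five kernels of [12] on uniform grids, with $\epsilon$ decaying like a fixed power of $N$, we find the least bit count over all switching levels and quantized factors. The result is exact to leading order, up to $O(\log\log(1/\epsilon))$ bits per stored number (Theorem 4.3).
3. In the same setting we compare this optimum with the scheme of [12]. We find the limiting ratio for $\ln r$ and the Gaussian, and its logarithmic average for $1/r$ and $1/r^2$ (Theorem 4.4).

The scheme that attains the optimum is in essence that of [1, 4, 13]. Our contribution is the lower bound and the resulting constants. The proof combines two classical devices from number theory: Dirichlet's box principle, and the use of finite differences to keep a smooth function away from the integers [11, 15].

Section 2 defines the format and its cost. Section 3 treats one block, section 4 treats the whole matrix, and section 5 concludes. The appendices contain the singular value estimates.

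We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_2$ for the spectral norm. The symbol $\log$ has base 2, and $x^+=\max(x,0)$. For a matrix or compact operator with singular values $\sigma_1\ge\sigma_2\ge\cdots$, put

$$\nu(A,\tau)=\#\{j:\sigma_j(A)>\tau\},\qquad \beta(A,\tau)=\sum_j\log^+\frac{\sigma_j(A)}{\tau}=\int_0^\infty\nu(A,2^t\tau)\,dt .$$

Unless indicated, constants depend only on the kernel and on the parameters $m_*$ and $\theta$ fixed below.

## 2. Hybrid hierarchical matrices

### 2.1. Kernel matrices

Fix an integer $m_*\ge1$ and a real $\theta>0$. The points are the $N=(m_*2^L)^d$ cell midpoints of a uniform grid on $[-1,1]^d$. The accuracy is

$$\epsilon=2^{-\lambda},\qquad \lambda=L/\theta,$$

and all limits are taken as $L\to\infty$. The matrix is $H_{xy}=f(\|x-y\|)$, with zero diagonal if $f(0)$ is undefined. The kernels are those tested in [12].

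| $f(r)$ | $\ln r$ | $1/r$ | $1/r^2$ | $e^{-r}$ | $e^{-r^2/2}$ |
|---|---|---|---|---|---|
| dimension $d$ | 2 | 3 | 3 | 3 | 3 |
| order $s$ | 0 | $-1$ | $-2$ | 1 | – |
| rank exponent $q$ | 1 | 2 | 3 | 2 | 3 |

We call the first four kernels *singular*. For them, $f'$ has constant sign and $|f'(r)|\asymp r^{s-1}$ on $(0,2\sqrt d]$. Summing over the grid gives $\|H\|\asymp N$, except that $\|H\|\asymp N2^{L/2}$ for $1/r^2$.

### 2.2. Block partitions

A box at level $l$ of the $2^d$-tree has side $h_l=2^{1-l}$. It contains $n_l=m_l^d$ points, where $m_l=m_*2^{L-l}$. Two distinct boxes of the same level define

- a *far-field* block if they do not touch but their parents do,
- a *neighbor* block if they touch,
- a *sibling* block if they have the same parent.

For a switching level $0\le\ell\le L$, the set $\mathscr P_\ell$ of compressed blocks consists of the far-field blocks of levels at most $\ell$, the neighbor blocks of level $\ell$ if $\ell<L$, and the sibling blocks of levels above $\ell$. The remaining entries lie in dense leaf blocks. This is the partition of [12] with admissibility parameter $\sqrt d$. The cases $\ell=L$ and $\ell=0$ are the standard and HODLR partitions.

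For a block $A$ of level $l$, write $n_A=n_l$ and $\tau_A=\tau_l=2^{-dl/2}\epsilon\|H\|$. Each box is the row box of at most $6^d$ blocks. Hence, for large $L$,

$$\sum_{A\in\mathscr P_\ell}n_A\le6^dNL,\qquad \tau_A^2=\frac{n_A}{N}\epsilon^2\|H\|^2\ge\epsilon^2,\qquad \frac{\|A\|}{\tau_A}\le\frac{\sqrt N}{\epsilon}=2^{O(\lambda)}.\tag{2.1}$$

### 2.3. Storage costs

**Definition 2.1.** A *quantized $\mathcal H_h$ representation* $\widehat H$ consists of a level $\ell$, arbitrary dense leaf blocks, and a product $\widehat A=ZSZ'^{\,T}$ for each $A\in\mathscr P_\ell$. Here $S$ is any real matrix, and $Z,Z'$ are integer matrices with any numbers of columns. Each column has its own word length $b\ge1$ and has entries in $[-2^{b-1},2^{b-1})$. We write $W$ for the total number of entries of all the integer matrices, and $B$ for their total number of bits.

The cores $S$, which absorb the column scales, and the dense leaf blocks are free. This only strengthens a lower bound. In our construction the cores are diagonal, and the free parts can be stored in $O(N\lambda^2)$ bits, which is of lower order.

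**Remark 2.2.** A column in a $b$-bit floating-point format with $e$ exponent bits is a multiple of an integer column of word length at most $b+2^e$. The conversion adds at most $2^eW$ to $B$. Our lower bound for $B+CW\log\lambda$ therefore covers all floating-point formats with bounded $e$ and any significand length, with $C$ depending on that bound.

The scheme of [12] uses $\ell=L-1$ by default. It truncates each block $A$ to the least rank $p_A$ with error at most $\epsilon\|A\|$. Up to a factor $1+O(\epsilon)$, it then requires unit roundoff at most $\tau_A/\|A\|$. We grant it formats of every length and count only significant bits:

$$\mathcal B_{\rm KC}=\sum_{A\in\mathscr P_{L-1}}2n_A\,p_A\log^+\frac{\|A\|}{\tau_A}.$$

We will compare this with the reverse water-filling count

$$\mathcal B=\sum_{A\in\mathscr P_*}2n_A\,\beta(A,\tau_A),\qquad \mathscr P_*=\begin{cases}\mathscr P_L&\text{for the singular kernels},\\ \mathscr P_0&\text{for the Gaussian}.\end{cases}$$

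## 3. A lower bound for a single block

### 3.1. Polynomials on a grid

Let $G\subset[0,1]^d$ be the grid of $n=m^d$ cell midpoints. Let $\mathcal P_k$ denote the real polynomials of degree at most $k$ in each variable, with the maximum norm on $[0,1]^d$. Throughout this section,

$$k\ge2,\qquad m\ge8dk^2,\qquad w=1/(4dk^2).$$

We use Markov's inequality $\|\partial_iP\|_\infty\le2k^2\|P\|_\infty$.

**Lemma 3.1.** *For every $P\in\mathcal P_k$ there is a closed cube $Q\subset[0,1]^d$ of side $w$ on which $|P|\ge\frac12\|P\|_\infty$. Consequently $\|P\|_\infty\le2\max_G|P|$, and both $\|P\|_{L^2}$ and $\|P|_G\|/\sqrt n$ lie between $ck^{-d}\|P\|_\infty$ and $\|P\|_\infty$.*

*Proof.* Take a cube containing a maximum point of $|P|$. On it, $P$ differs from its value at that point by at most $2dk^2w\|P\|_\infty=\frac12\|P\|_\infty$. The cube has volume $w^d$ and contains at least $(w/2)^dn$ grid points. ∎

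The next lemma says that a polynomial with a derivative of intermediate size cannot be nearly integer-valued.

**Lemma 3.2.** *Let $P\in\mathcal P_k$, let $\kappa\ge1$ be an integer, and put $M=\|\partial_i^\kappa P\|_\infty$ for some $i$. If $(2\kappa/w)^\kappa\le4M\le m^\kappa$, then*

$$\|P|_G-z\|\ge2^{-2\kappa-3}(w/4)^{d/2}\sqrt n\qquad\text{for all }z\in\mathbb Z^G .$$

*Proof.* Put $t=\lfloor m(4M)^{-1/\kappa}\rfloor/m$. This is a positive multiple of the grid spacing, and

$$2^{-\kappa-2}\le t^\kappa M\le\tfrac14,\qquad \kappa t\le w/2 .$$

Let $Q$ be the cube of Lemma 3.1 for $\partial_i^\kappa P$. Let $Q'\subset Q$ be a corner cube of side $w/2$ on the side where $x_i$ is smallest. Let $\delta_t$ be the forward difference with step $te_i$.

For $x\in Q'\cap G$, the points $x,x+te_i,\dots,x+\kappa te_i$ lie in $Q\cap G$, and $\delta_t^\kappa P(x)=t^\kappa\partial_i^\kappa P(\xi)$ for some $\xi\in Q$. Hence $2^{-\kappa-3}\le|\delta_t^\kappa P(x)|\le\frac14$. Since $\delta_t^\kappa z(x)$ is an integer,

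$$|\delta_t^\kappa(P-z)(x)|\ge2^{-\kappa-3}.$$

There are at least $(w/4)^dn$ such points $x$, and $\delta_t^\kappa$ has norm at most $2^\kappa$ on $\ell^2$. ∎

### 3.2. Integer factorizations

**Theorem 3.3** (Bits needed by a smooth block). *For each $d$ and each integer $\kappa\ge1$ there is a constant $C=C(d,\kappa)$ with the following property. Let the columns of $A$ be restrictions to $G$ of polynomials in $\mathcal P_k$, and let $\delta>0$ satisfy*

$$\sqrt n\,\|A\|_2/\delta\le\bigl(m/(2k^2)\bigr)^\kappa.\tag{3.1}$$

*Suppose that $\|A-ZY\|_2\le\delta$, where $Y$ is real and $Z\in\mathbb Z^{n\times R}$ satisfies $|Z_{xj}|\le2^{b_j}$ with $b_j\ge0$. Then*

$$\sum_{j=1}^R\bigl(b_j+\log R+C\log k\bigr)\ \ge\ \sum_{j>\kappa^d}\log^+\frac{\sigma_j(A)}{k^C\delta}.$$

*Proof.* Put $\eta=2^{-2\kappa-5}(w/4)^{d/2}$ and $\varrho=\eta\sqrt n/\delta$. Call a vector $\psi$ *resonant* if

$$\|\psi\|\le\varrho\qquad\text{and}\qquad \operatorname{dist}\bigl((Y\psi)_j,\mathbb Z\bigr)\le\eta2^{-b_j}/R\quad\text{for all }j.$$

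We first show that $A$ maps resonant vectors close to a fixed space of dimension $\kappa^d$.

Let $\psi$ be resonant and let $y$ be an integer vector nearest to $Y\psi$. Then $Zy$ is an integer vector, and

$$\|A\psi-Zy\|\le\delta\varrho+\|Z(Y\psi-y)\|\le2\eta\sqrt n.\tag{3.2}$$

Write $A\psi=P|_G$ with $P\in\mathcal P_k$. Lemma 3.1 gives $\|P\|_\infty\le2\varrho\|A\|_2$. Markov's inequality and (3.1) then give $4\|\partial_i^\kappa P\|_\infty\le8\eta m^\kappa\le m^\kappa$. The bound (3.2) is smaller than the one in Lemma 3.2, so the other hypothesis of that lemma must fail:

$$4\|\partial_i^\kappa P\|_\infty<(2\kappa/w)^\kappa\qquad\text{for every }i.$$

Let $I_i$ be interpolation in the variable $x_i$ at $\kappa$ fixed nodes. Then $\|P-I_iP\|_\infty\le\|\partial_i^\kappa P\|_\infty$, and

$$P-I_1\cdots I_dP=\sum_iI_1\cdots I_{i-1}(P-I_iP).$$

So $P$ is within $K=C_1(d,\kappa)k^{2\kappa}$ of $\mathcal P_{\kappa-1}$. Let $\Pi$ be the orthogonal projector onto the complement of $\mathcal P_{\kappa-1}|_G$. We have shown that

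$$\|\Pi A\psi\|\le K\sqrt n\qquad\text{for every resonant }\psi.\tag{3.3}$$

Now let $s_1\ge\dots\ge s_p>0$ be the nonzero singular values of $\Pi A$, with right singular vectors $v_j$. We have $p\le(k+1)^d$. Since $A-\Pi A$ has rank at most $\kappa^d$, we also have $\sigma_j(\Pi A)\ge\sigma_{j+\kappa^d}(A)$ for all $j$. In particular there is nothing to prove if $p=0$. Otherwise, let $\mathcal F$ be the set of vectors

$$\sum_{j=1}^pc_j\frac{2K\sqrt n}{s_j}v_j,\qquad c_j\in\mathbb Z,\quad0\le c_j\le\frac{\eta s_j}{2K\sqrt p\,\delta}.$$

If $\psi$ is the difference of two distinct members of $\mathcal F$, then $\|\psi\|\le\varrho$ and $\|\Pi A\psi\|\ge2K\sqrt n$. By (3.3), $\psi$ is not resonant.

Divide the $j$th circle of the torus $(\mathbb R/\mathbb Z)^R$ into $\lceil2^{b_j}R/\eta\rceil$ equal arcs. The map $\psi\mapsto Y\psi\bmod1$ sends distinct members of $\mathcal F$ into distinct cells, since otherwise their difference would be resonant. Therefore

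$$\prod_{j=1}^p\max\Bigl(1,\frac{\eta s_j}{2K\sqrt p\,\delta}\Bigr)\le|\mathcal F|\le\prod_{j=1}^R\frac{2^{b_j+1}R}{\eta}.$$

Both $2/\eta$ and $2K\sqrt p/\eta$ are at most $k^C$. Taking logarithms finishes the proof. ∎

**Remark 3.4.** Smoothness cannot be dropped. If $Z$ consists of columns of a Hadamard matrix, then $Z\Sigma Z^T/n$ has any prescribed singular values, while its factors have entries $\pm1$.

## 4. Optimal storage of $\mathcal H_h$-matrices

### 4.1. Singular values of the blocks

Call a block *smooth* if it is far-field or if the kernel is the Gaussian. Rescaling its two boxes to $[0,1]^d$ gives a kernel $K_A(x,y)$, and hence an integral operator $T_A$ on $L^2([0,1]^d)$.

**Lemma 4.1.** *For large $L$ there is an integer $k\asymp\lambda$ such that the following hold for every smooth block $A$ of level $l$.*

(a) *$K_A$ is uniformly within $\epsilon^3/N^2$ of a polynomial of degree at most $k$ in each variable. The matrix $\widetilde A$ sampled from this polynomial satisfies $\|A-\widetilde A\|\le\epsilon^3/N$.*

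(b) *If $m_l\ge8dk^2$ and $t\ge\epsilon^2/N$, then $\nu(T_A,\lambda^Ct)\le\nu(A,n_lt)\le\nu(T_A,\lambda^{-C}t)$.*

(c) *$\nu(A,\epsilon\|A\|)\le p_A\le\nu(A,\epsilon\|A\|/\lambda^2)\le\nu(A,\epsilon^2)=O(\lambda^q)$.*

For $\ln r$, $1/r$ and $1/r^2$, and an integer offset $v$ with $2\le\|v\|_\infty\le3$, let $T_v$ have kernel $f(\|v+x-y\|)$ on $[0,1]^d\times[0,1]^d$. Put $\nu_v(t)=\nu(T_v,2^{-t})$.

**Lemma 4.2.**

(a) *As $t\to\infty$, we have $\nu_v(t)=O(t^q)$ and $\nu_{2e_1}(t)\asymp t^q$. For $\ln r$, each $\nu_v(t)/t$ has a positive limit.*

(b) *For each singular kernel, $\mathcal B\asymp N\lambda^{q+2}$.*

(c) *For the Gaussian, put $\Lambda=\log\lambda$. Every block of level $l$ has $\nu(A,\epsilon^2)=O(1+\lambda^3/(l+\Lambda)^3)$. Uniformly for $1\le l\le\Lambda^2$,*

$$p_A\sim\frac{\lambda^3}{6(2l+\Lambda)^3},\qquad \beta(A,\tau_A)\sim\frac{\lambda^4}{24(2l+\Lambda)^3}.$$

These lemmas are proved in Appendices A and B.

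In three dimensions a box has seven siblings, and $\sum_{l\le\Lambda^2}(2l+\Lambda)^{-3}\sim1/(4\Lambda^2)$. For the Gaussian, the levels above $\Lambda^2$ contribute $O(N\lambda^4/\Lambda^4)$ to $\mathcal B$, so

$$\mathcal B\sim\frac7{48}\,\frac{N\lambda^4}{\Lambda^2}.\tag{4.1}$$

For all five kernels and every $\ell$, it follows that

$$N\lambda^2+\sum_{A\in\mathscr P_\ell\text{ smooth}}n_A\,\nu(A,\epsilon^2)=O(\mathcal B/\lambda).\tag{4.2}$$

Also, every smooth block has $\beta(A,\tau_A)=O(\lambda^{q+1})$, by (2.1) and Lemma 4.1(c).

For a singular kernel, put $\mu=|d/2+s|$ and $\lambda_l=\log(n_lh_l^s/\tau_l)$. The estimates for $\|H\|$ give

$$\lambda_l=\begin{cases}\lambda-\mu(L-l)+O(1)&\text{for }1/r^2,\\ \lambda-\mu l+O(1)&\text{otherwise}.\end{cases}\tag{4.3}$$

### 4.2. Matching bounds

The error bound of [12] is $O(\sqrt L)\,\epsilon\|H\|$. To accommodate it, our lower bound allows the larger error $\lambda\epsilon\|H\|$.

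**Theorem 4.3** (Optimal bit count). *Let $H$ be one of the five matrices of section 2.1.*

(i) *For every $\gamma>0$ there is $C_\gamma$ such that, for all large $L$, every quantized $\mathcal H_h$ representation with $\|H-\widehat H\|\le\lambda\epsilon\|H\|$, at any switching level, satisfies*

$$B+C_\gamma W\log\lambda\ge(1-\gamma)\mathcal B .$$

(ii) *For large $L$ there is a representation on $\mathscr P_*$ with $\|H-\widehat H\|\le\epsilon\|H\|$, $B\le(1+o(1))\mathcal B$ and $W=O(\mathcal B/\lambda)$.*

Thus $(1+o(1))\mathcal B$ is the least bit count among representations whose mean word length $B/W$ grows faster than $\log\log(1/\epsilon)$. Without this condition, $W\le B$ gives $B\ge c\mathcal B/\log\lambda$.

*Proof of (i).* We may assume that $\gamma$ is small. Call $A\in\mathscr P_\ell$ *accurate* if $\|A-\widehat A\|\le\lambda^2\tau_A$. Squared errors add over blocks, so (2.1) gives

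$$\sum_{A\text{ inaccurate}}n_A\le N/\lambda^2.\tag{4.4}$$

*Step 1: smooth blocks.* Let $A$ be accurate and smooth, of level $l\le(1-\gamma)L$. We apply Theorem 3.3 to $\widetilde A$, with $Y=SZ'^{\,T}$ and $\delta=2\lambda^2\tau_A$. We have $m_l\ge2^{\gamma\theta\lambda}$, and the left side of (3.1) is $2^{O(\lambda)}$. So (3.1) holds with a $\kappa$ that depends on $\gamma$ but not on $L$.

Whenever $\sigma_j(A)>\tau_A$, we have $\sigma_j(\widetilde A)\ge\sigma_j(A)/2$. The first $\kappa^d$ terms of $\beta(A,\tau_A)$ are each $O(\lambda)$. Hence the $R$ columns of $Z$ satisfy

$$\sum_jb_j+C_\gamma R\log\lambda\ge\beta(A,\tau_A)-C_\gamma\bigl(\nu(A,\tau_A)\log\lambda+\lambda\bigr).$$

Here $\log R$ has been absorbed if $R\le\lambda^5$. If $R>\lambda^5$, the inequality is trivial because $\beta(A,\tau_A)=O(\lambda^4)$.

The same inequality holds for $Z'$, by transposition. Multiply both by $n_A$ and sum over blocks. By (4.2), the error terms total $o(\mathcal B)$. By (4.4), the inaccurate smooth blocks have $\sum n_A\beta(A,\tau_A)=O(N\lambda^2)$. Therefore, uniformly over representations,

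$$B+C_\gamma W\log\lambda\ge\sum_{\substack{A\in\mathscr P_\ell\text{ smooth}\\ l\le(1-\gamma)L}}2n_A\beta(A,\tau_A)-o(\mathcal B).\tag{4.5}$$

*Step 2: the Gaussian.* A box of level $l\ge2$ has seven sibling blocks if $l>\ell$. It has at least $4^3-3^3$ far-field blocks if $l\le\ell$. By Lemma 4.2(c) and (4.1), the levels $2\le l\le\Lambda^2$ already contribute at least $(1-o(1))\mathcal B$ to (4.5).

*Step 3: the singular kernels.* Call level $l\ge1$ *essential* if $l\le(1-\gamma)L$ and $\lambda_l\ge\gamma\lambda$. The entries of a far-field block differ from a constant by $O(h_l^s)$. So $\sigma_2(A)=O(2^{\lambda_l}\tau_l)$, and

$$\beta(A,\tau_A)\le C\lambda+C\lambda^q(\lambda_l^++1).$$

By Lemma 4.2(b), the inessential levels contribute at most $(C\gamma+o(1))\mathcal B$ to $\mathcal B$, where $C$ is independent of $\gamma$. If no essential level exceeds $\ell$, then (4.5) proves the claim after rescaling $\gamma$.

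Suppose instead that an essential level $l$ exceeds $\ell$. Consider the sibling blocks of level $l$ whose column box is the translate of the row box by $h_le_1$. Their sizes $n_A$ sum to $N/2$, so by (4.4) the accurate ones have total size at least $N/4$. We show that each accurate one has $\operatorname{rank}\widehat A\ge M:=\lceil\lambda^6\rceil$.

Put $l'=l+\lceil13\log\lambda\rceil\le L$ and $D=h_{l'}$. In the row box, choose boxes $X_1,\dots,X_M$ of level $l'$ that touch the common face and are at least $h_l/(2M)$ apart. Define two orthonormal families on the grid points by

$$\phi_i=\frac{\mathbf 1_{X_i}}{\sqrt{n_{l'}}},\qquad \psi_j=\frac{\mathbf 1_{X_j+3De_1}-\mathbf 1_{X_j+2De_1}}{\sqrt{2n_{l'}}}.$$

The number $\Gamma_{ij}=\phi_i^TA\psi_j$ is $n_{l'}D/\sqrt2$ times an average of $f'(\|z\|)z_1/\|z\|$ over vectors with $D\le z_1\le4D$. This function has constant sign and is of size $D\|z\|^{s-2}$. We have $\|z\|\asymp D$ if $i=j$, and $\|z\|\ge h_l/(2M)$ otherwise. Since $s\le1$,

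$$|\Gamma_{ii}|\asymp n_{l'}D^s,\qquad |\Gamma_{ij}|\le C\lambda^{-7}n_{l'}D^s\quad(i\ne j).$$

The off-diagonal part of $\Gamma$ is thus smaller than its least diagonal entry by a factor $O(1/\lambda)$ in norm. Using $d+s\le4$, we obtain

$$\sigma_M(A)\ge\sigma_M(\Gamma)\ge cn_{l'}D^s\ge c\lambda^{-52}2^{\gamma\lambda}\tau_l>\lambda^2\tau_l .$$

This proves the rank bound. It gives $W\ge N\lambda^6/2>\mathcal B$, which completes the proof of (i). ∎

*Proof of (ii).* Every $A\in\mathscr P_*$ is smooth. Put $\tau'=\tau_A/\lambda^5\ge\epsilon^2$. Keep the singular triples $(\sigma_j,u_j,v_j)$ with $\sigma_j>\tau'$, and round the entries of $u_j$ and $v_j$ to multiples of $\tau'/(\sigma_j\sqrt{n_A})$. Keep the dense leaf blocks unchanged.

Rounding changes each term $\sigma_ju_jv_j^T$ by at most $2\tau'$, and there are $O(\lambda^3)$ terms. By Lemma 4.1(a), the discarded terms have total norm $O(\lambda^{3/2}\tau')$. So the block error is $O(\tau_A/\lambda^2)$, and (2.1) gives $\|H-\widehat H\|=O(\lambda^{-3/2})\,\epsilon\|H\|$.

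The vector $u_j=Av_j/\sigma_j$ is within $1/N$ of the sampled polynomial $\widetilde Av_j/\sigma_j$. If $m_l\ge8dk^2$, Lemma 3.1 gives $\sqrt{n_A}\|u_j\|_\infty=O(k^d)$. Otherwise this bound is trivial. The same holds for $v_j$. Thus $\log^+(\sigma_j/\tau_A)+O(\log\lambda)$ bits per entry suffice, and (4.2) gives the bounds on $B$ and $W$. ∎

### 4.3. Storage comparison with one precision per block

For $\ln r$, $1/r$ and $1/r^2$, where $\mu=1,\frac12,\frac12$ respectively, define

$$a=(1-\mu\theta)^+,\qquad \mathcal G=\frac{(q+1)(q+2)}2\cdot\frac{1-a^2}{1-a^{q+2}}.$$

As $\theta$ varies, $\mathcal G$ ranges over $(2,3]$, $(3,6]$ and $(4,10]$ respectively.

**Theorem 4.4** (Size of the possible improvement). *In the setting of section 2.1, the following hold.*

(a) *For each singular kernel, $\mathcal B_{\rm KC}=O(\mathcal B)$.*

(b) *For the Gaussian, $\mathcal B_{\rm KC}/\mathcal B\to108$.*

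(c) *For $\ln r$, $\mathcal B_{\rm KC}/\mathcal B\to\mathcal G$.*

(d) *For $1/r$ and $1/r^2$, the mean of $\mathcal B_{\rm KC}/\mathcal B$ over the depths $L_0\le L\le M$, with weights $\mathcal B/(NL^{q+3})\asymp1/L$, tends to $\mathcal G$ as $M\to\infty$. Here $L_0$ is any sufficiently large fixed depth.*

*Proof.* Blocks of the last two levels have bounded size and contribute $O(N\lambda)$. Part (a) now follows from (2.1), Lemma 4.1(c) and Lemma 4.2(b).

For (b), level $l$ has on average $189+O(2^{-l})$ far-field blocks per box. For $l\le\Lambda^2$ we have $\log(\|A\|/\tau_A)\sim\lambda$. Lemma 4.2(c) gives

$$\mathcal B_{\rm KC}\sim2N\cdot189\cdot\frac{\lambda^4}{6}\cdot\frac1{4\Lambda^2}=\frac{63}4\,\frac{N\lambda^4}{\Lambda^2}.$$

Dividing by (4.1) gives 108.

For (c) and (d), level $l$ has $(w_v+O(2^{-l}))2^{dl}$ far-field blocks with offset $v$, where the $w_v$ are constants and $w_{2e_1}=1$. Put $\bar\nu=\sum_vw_v\nu_v$, so that $\bar\nu(t)\asymp t^q$ for large $t$.

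Such a block has $T_A=h_l^sT_v$, up to a rank-one term for $\ln r$. It also has $c\le\|A\|/(n_lh_l^s)\le C\lambda$. The finest $O(\log\lambda)$ levels are negligible. At the other levels, Lemma 4.1 gives

$$\beta(A,\tau_A)=\int_0^{\lambda_l^+}\nu_v(t)\,dt+O(\lambda^q\log\lambda),\qquad \log^+\frac{\|A\|}{\tau_A}=\lambda_l^++O(\log\lambda),$$

$$\nu_v(\lambda-C\log\lambda)-1\le p_A\le\nu_v(\lambda+C\log\lambda)+1 .$$

By (4.3), the numbers $\lambda_l$ run between $(1-\mu\theta)\lambda$ and $\lambda$ in steps of $\mu$, up to $O(1)$. Summing over levels, we obtain

$$\begin{aligned}\mathcal B&=\frac{2N\lambda^2}{\mu}\int_a^1\!\!\int_0^y\bar\nu(\lambda x)\,dx\,dy+o(N\lambda^{q+2}),\\ \mathcal B_{\rm KC}&=\frac{2N\lambda^2}{\mu}\cdot\frac{1-a^2}2\,\nu^*+o(N\lambda^{q+2}),\end{aligned}\tag{4.6}$$

where $\bar\nu(\lambda-C\log\lambda)\le\nu^*\le\bar\nu(\lambda+C\log\lambda)$. For $\ln r$ we have $\bar\nu(t)\sim ct$, and (c) follows.

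For (d), put $J=\int_1^M\bar\nu(t)t^{-q-1}dt\asymp\log M$. Since $\bar\nu$ is nondecreasing and $O(1+t^q)$, comparison with an integral gives, for each fixed $x>0$,

$$\sum_{L=L_0}^{M}\frac{\bar\nu(x\lambda)}{\lambda^qL}=x^qJ+O_x(1).$$

Divide (4.6) by $N\lambda^{q+2}LJ$ and sum over $L$. By dominated convergence, the first line tends to $2(1-a^{q+2})/(\mu(q+1)(q+2))$. Squeezing $\nu^*$ between $\bar\nu((1\pm\gamma)\lambda)$ and letting $\gamma\to0$, the second line tends to $(1-a^2)/\mu$. The ratio of these limits is $\mathcal G$. ∎

**Remark 4.5.** For the Gaussian, $108=27\cdot4$. The factor 27 comes from the switching level and the factor 4 from the precisions.

The bottom-up level search of [12, section 3.3] can miss the whole factor 27. Up to well-conditioned diagonal scalings, a block on the last two levels is a Kronecker cube of the matrix $(\exp(h_l^2x_ix_j))$ of order $m\le2m_*$. By its power series, that matrix has least eigenvalue at least $ch_l^{2(m-1)}$. If $\theta\le1/(12m_*)$ and $L$ is large, these blocks therefore have full rank at accuracy $\epsilon$. Factoring them costs two numbers per entry, whereas dense neighbor blocks cost one. So the first step of the search increases storage, and the search returns $\ell=L$.

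## 5. Conclusion

Smoothness makes kernel blocks low-rank, and it also prevents them from having short integer factors. For the five kernels of [12] on uniform grids, this determines the optimal bit count of the $\mathcal H_h$ format to leading order, up to $O(\log\log(1/\epsilon))$ bits per stored number. Standard admissibility attains the optimum for the singular kernels, and weak admissibility attains it for the Gaussian.

The bounds concern this format, in which every block has its own factors. They do not restrict nested bases, entropy coding, or the reuse of identical blocks. They are also asymptotic, and the constants are not predictions for a particular practical accuracy.

Three questions remain open. We do not know whether the term $W\log\lambda$ can be removed, or whether floating-point factors with an exponent range proportional to $\lambda$ can lower the leading constant. We also do not know whether $\bar\nu(t)/t^q$ converges in three dimensions. By (4.6), that would turn the average in Theorem 4.4(d) into a limit.

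## References

[1] P. Amestoy, O. Boiteau, A. Buttari, M. Gerest, F. Jézéquel, J.-Y. L'Excellent and T. Mary, *Mixed precision low-rank approximations and their application to block low-rank LU factorization*, IMA J. Numer. Anal. 43 (2023).

[2] T. Bagby, *On interpolation by rational functions*, Duke Math. J. 36 (1969).

[3] B. Beckermann and A. Townsend, *Bounds on the singular values of matrices with displacement structure*, SIAM Rev. 61 (2019).

[4] E. Carson, X. Chen and R. Khan, *Integer-quantized hierarchical matrices with adaptive bit allocation*, arXiv:2610.40134.

[5] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[6] L. Greengard and V. Rokhlin, *A new version of the fast multipole method for the Laplace equation in three dimensions*, Acta Numer. 6 (1997).

[7] W. Hackbusch, *Hierarchical Matrices: Algorithms and Analysis*, Springer, 2015.

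[8] W. Hackbusch, *A sparse matrix arithmetic based on $\mathcal H$-matrices. Part I*, Computing 62 (1999).

[9] W. Hackbusch, B. N. Khoromskij and R. Kriemann, *Hierarchical matrices based on a weak admissibility criterion*, Computing 73 (2004).

[10] A. Herremans and D. Huybrechs, *Function approximation in numerically rank-deficient bases*, arXiv:2501.07470.

[11] M. N. Huxley and P. Sargos, *Points entiers au voisinage d'une courbe plane de classe $C^n$*, Acta Arith. 69 (1995).

[12] R. Khan and E. Carson, *Hybrid hierarchical matrices with adaptive mixed precision storage*, arXiv:2604.09147.

[13] R. Kriemann, *Hierarchical lowrank arithmetic with binary compression*, arXiv:2308.10960.

[14] E. Lifar, S. Savkin, O. Ordentlich and Y. Polyanskiy, *WaterSIC: Information-theoretically (near) optimal linear layer quantization*, arXiv:2603.04956.

[15] G. Pólya, *Über ganzwertige ganze Funktionen*, Rend. Circ. Mat. Palermo 40 (1915).

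[16] P. Sao, N. Miniskar, P. Valero-Lara, K. Teranishi and S. Seal, *A nuclear-norm lower bound for dithered scalar quantization of matrix products*, arXiv:2609.05641.

[17] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*, AMS Colloq. Publ. 20.

[18] H. Widom, *Rational approximation and $n$-dimensional diameter*, J. Approx. Theory 5 (1972).

[19] S. Zhang and R. Saab, *GPTQ-intrinsic LoRA: A near-optimal algorithm for low-precision quantization with low-rank adaptation*, arXiv:2606.01412.

## Appendix A. Proof of Lemma 4.1

(a) A far-field block has $K_A=f(h_l\|v+x-y\|)$ with $2\le\|v\|_\infty\le3$. In a fixed complex neighborhood of $[0,1]^{2d}$, the sum $\sum_i(v_i+x_i-y_i)^2$ has real part at least $\frac12$. So $K_A$ is holomorphic there and bounded by $2^{O(L)}$. The same is true of every Gaussian block. Tensor Chebyshev interpolation [7] has error $2^{O(L)-ck}$, and a suitable $k\asymp\lambda$ suffices.

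(b) Let $\widetilde T$ be the operator with the polynomial kernel. Let $E:\mathcal P_k\to\mathbb R^{n_l}$ be the map $P\mapsto P|_G/\sqrt{n_l}$, where $\mathcal P_k$ has the $L^2$ norm. Then $\widetilde A/n_l=E\widetilde TE^*$. By Lemma 3.1, the singular values of $E$ lie in $[ck^{-d},Ck^d]$. So those of $\widetilde A/n_l$ and $\widetilde T$ agree within a factor $O(k^{2d})$. Passing to $A/n_l$ and $T_A$ changes them by at most $\epsilon^3/N^2$.

(c) The first inequality is immediate. Every smooth block has $\|A\|\ge cn_A$. Indeed, its entries are bounded away from zero, except for $\ln r$ at levels $l<5$, where Riemann sums give the bound. By (a), discarding the singular values that are at most $\epsilon\|A\|/\lambda^2$ causes an error of at most

$$(k+1)^{d/2}\epsilon\|A\|/\lambda^2+\epsilon^3/N\le\epsilon\|A\|.$$

This gives the second inequality, and $\|A\|\ge c$ gives the third.

If $q=d$, the last bound follows from (a). If $q=d-1$, split the row box into $O(1)$ cubes on which the Taylor polynomial in $x$ of total degree $j$ has error $2^{O(L)-j}$. The kernel is annihilated by $\Delta$, or by $(1-\Delta)^2$ in the case of $e^{-r}$. Hence the Taylor coefficients, as functions of $y$, are spanned by those of order at most 3 in $x_1$. The approximation has rank $O(j^{d-1})$, and $j=O(\lambda)$ suffices. ∎

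## Appendix B. Proof of Lemma 4.2

### B.1. Orders of growth for the singular kernels

Applied to $T_v$, the approximations of Appendix A have no factor $2^{O(L)}$. They give $\nu_v(t)=O(t^q)$.

For the lower bound, let $f_0=f$, except that $f_0(r)=r$ when $f(r)=e^{-r}$. Let $T$ have kernel $f_0(\|2e_1+x-y\|)$. We claim that

$$\sigma_{(j+1)^q}(T)\ge C^{-j}\qquad(j\ge1).\tag{B.1}$$

Reflect $y_1\mapsto1-y_1$, so that the kernel becomes $f_0(\|z\|)$ with $z=(1+x_1+y_1,\,x'-y')$. Let $\mathcal D$ be $\partial_1$ for $\ln r$, the Laplacian for $r$, and the identity otherwise. For $z_1>0$,

$$\mathcal Df_0(\|z\|)=c\int_{\mathbb R^q}e^{-\|\zeta\|z_1+i\zeta'\cdot z'}g(\zeta)\,d\zeta .$$

Here $\zeta'$ consists of the first $d-1$ coordinates of $\zeta$. The weight is $g=1$ for $\ln r$, and $g=1/\|\zeta\|$ otherwise. These are the plane-wave formulas for the Poisson kernel of the half-plane and for the Newton kernels of $\mathbb R^3$ (see [6]) and $\mathbb R^4$, together with $\Delta r=2/r$.

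For real $\psi\in C^2(\mathbb R^d)$ supported in the unit cube, integration by parts gives

$$|\langle T\psi,\mathcal D\psi\rangle|=c\int e^{-\|\zeta\|}|\hat\psi(\zeta)|^2g(\zeta)\,d\zeta,\qquad \hat\psi(\zeta)=\int\psi(x)e^{-\|\zeta\|x_1+i\zeta'\cdot x'}dx.\tag{B.2}$$

Put $\omega=j+4$. Let $\chi$ be the $\omega$-fold convolution of the uniform probability density on $[0,1/\omega]^d$. Take

$$\psi=\sum_\alpha c_\alpha\omega^{-|\alpha|}\partial^\alpha\chi,\qquad\max_\alpha|c_\alpha|=1,$$

where $\alpha\in\{0,\dots,j\}^d$, with $\alpha_1=0$ if $q=d-1$. There are $(j+1)^q$ coefficients. The derivatives needed satisfy $|\partial^\alpha\chi|\le\omega^d(2\omega)^{|\alpha|}$, so $\psi$ and $\mathcal D\psi$ have $L^2$ norms at most $C^j$. Moreover,

$$\hat\psi=\hat\chi\sum_\alpha c_\alpha(\|\zeta\|/\omega)^{\alpha_1}(-i\zeta'/\omega)^{\alpha'}.$$

For $\|\zeta\|\le\omega$, the function $\hat\chi$ is a product of $d\omega$ factors $(1-e^{-t})/t$ with $|t|\le1$. So $|\hat\chi|\ge C^{-j}$ there.

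The sum is a polynomial in $q$ variables, and these variables are local coordinates on a fixed open subset of the unit ball of $\zeta/\omega$. Its $L^2$ norm on a fixed cube in these coordinates is at least $C^{-j}$, as one sees by expanding in Legendre polynomials. Hence (B.2) is at least $C^{-j}$. After enlarging $C$, we get $\psi\ne0$ and $\|T\psi\|\ge C^{-j}\|\psi\|$. This proves (B.1), and with it $\nu_{2e_1}(t)\asymp t^q$.

We turn to part (b). The upper bound follows from (2.1) and Lemma 4.1(c). For the lower bound, fix $0<c_1<\min(1/10,\theta/3)$. Consider the levels with $l\in[c_1\lambda,2c_1\lambda]$, or with $L-l$ in this interval for $1/r^2$. By (4.3), they have $\lambda_l\ge\lambda/2$.

A block with offset $2e_1$ has $T_A=\pm h_l^s(T+F)$, up to a term of rank at most one. Here $F=0$, except that $\|F\|_2=O(h_l)=O(2^{-c_1\lambda})$ for $e^{-r}$. Apply (B.1) with $j\asymp\lambda$ so small that $C^{-j}\ge2^{-c_1\lambda/2}$. By Lemma 4.1(b), the block has at least $c\lambda^q$ singular values above $2^{\lambda/4}\tau_l$. At least half of the boxes on each of these levels have such a block. Hence $\mathcal B\ge cN\lambda^{q+2}$.

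### B.2. The limit for $\ln r$

The argument follows the classical theory of rational approximation and $n$-widths [3, 18]. View $T_v$ as the logarithmic potential from $L^2(Q)$ to $L^2(P)$, where $P,Q\subset\mathbb C$ are disjoint closed squares. Let $\varphi$ map their complement in the Riemann sphere conformally onto an annulus $1<|\varphi|<\rho$, with $|\varphi|=1$ on $\partial P$.

We use the following result [2, 17]. There are polynomials $\pi_j$ and $\tilde\pi_j$ of degree $j$, with zeros in $P$ and $Q$ respectively, such that $R_j=\pi_j/\tilde\pi_j$ satisfies $|R_j|^{1/j}\to|\varphi|$ locally uniformly off $P\cup Q$.

Fix $1<\rho'<\rho$. For large $j$, the maximum principle gives $|R_j(x)/R_j(y)|\le\rho'^{-j}$ on $P\times Q$. The kernel $(1-R_j(x)/R_j(y))/(x-y)$ has rank at most $j$, and it approximates $1/(x-y)$ within $O(\rho'^{-j})$. Integrate in $x$ from the center $x_0$ of $P$ and take real parts. This gives $\sigma_{2j+2}(T_v)=O(\rho'^{-j})$.

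For the converse, take strictly nested concentric squares $P''\subset P'\subset P$ and $Q''\subset Q'\subset Q$. Let $\rho''$ and $R_j$ now belong to the pair $P'',Q''$. Consider the functions $u=\pi/\tilde\pi_j$, where $\pi$ is a polynomial of degree less than $j$ and $\operatorname{Im}u(x_0)=0$. They form a real space of dimension at least $2j-1$.

The quotient $u/R_j$ is holomorphic outside $P''$, including at infinity. For large $j$, the maximum principle and interior estimates give

$$\max_{\partial Q'}|u|\le\rho''^{\,j}\max_{\partial P'}|u|\le C\rho''^{\,j}\|\operatorname{Re}u\|_{L^2(P)},$$

where $C$ depends only on the squares.

Let $\chi$ be a fixed smooth function that is 0 near $Q'$ and 1 outside $Q$. The density $\psi=\Delta(\chi\operatorname{Re}u)$ is supported in $Q$, has integral zero, and satisfies $\|\psi\|_{L^2}\le C\max_{\partial Q'}|u|$. By Liouville's theorem, its logarithmic potential is a fixed positive multiple of $\chi\operatorname{Re}u$. Hence $\sigma_{2j-1}(T_v)\ge c\rho''^{-j}$.

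As the inner squares increase to $P$ and $Q$, we have $\rho''\to\rho$. Therefore $\nu_v(t)\sim2t/\log\rho$, which completes part (a).

### B.3. The Gaussian

We have $K_A(x,y)=g_1(x)g_2(y)\exp(h_l^2\,x\cdot y)$, where $g_1$ and $g_2$ lie between positive constants. Up to constant factors, $T_A$ therefore has the singular values of the positive semidefinite kernel

$$\exp(h_l^2\,x\cdot y)=\sum_\alpha\frac{h_l^{2|\alpha|}}{\alpha!}x^\alpha y^\alpha .$$

Let $J_j=\binom{j+3}3$ be the number of terms with $|\alpha|\le j$. Truncating the series gives a uniform approximation of rank $J_j$. The full kernel dominates the truncated one, and the Gram matrix of these monomials has least eigenvalue at least $C^{-j}$. Since $h_l\le1$, we obtain

$$\sigma_{J_j+1}(T_A)\le C\frac{(3h_l^2)^{j+1}}{(j+1)!},\qquad \sigma_{J_j}(T_A)\ge C^{-j}\frac{h_l^{2j}}{j!}\qquad(j\ge1).$$

The upper bound also holds for $A/n_l$. Taking $j=\lceil C\lambda/(l+\Lambda)\rceil$ gives the stated bound on $\nu(A,\epsilon^2)$.

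Next, $-\log(h_l^{2j}/j!)=j(2l+\log j+O(1))$. If $l\le\Lambda^2$ and $j\asymp\lambda/(2l+\Lambda)$, then $\log j\sim\Lambda$. So for each fixed $\gamma>0$,

$$\nu(T_A,2^{-t})\sim\frac16\Bigl(\frac t{2l+\Lambda}\Bigr)^3,$$

uniformly for $l\le\Lambda^2$ and $\gamma\lambda\le t\le2\lambda$.

At these levels, $\|A\|\asymp n_l$ and $\tau_l=n_l2^{-\lambda+O(\Lambda^2)}$. Lemma 4.1(b) and (c) now give the formula for $p_A$. Integrating over $t$, using monotonicity for $t<\gamma\lambda$, and letting $\gamma\to0$ gives the formula for $\beta(A,\tau_A)$. ∎
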